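\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Bi}{Bi}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\odd}{\mathrm{odd}}
\newcommand{\even}{\mathrm{even}}
\newcommand{\sg}{\varepsilon}

\title{Linear programming bounds for spherical codes and designs in high dimension, up to polynomial factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal values of Delsarte's linear programs on $S^{n-1}$ up to a factor polynomial in $n$. We do this for codes whose distance is a fixed acute angle, and for designs whose strength is proportional to $n$. The exponential growth rates of these values were recently found by Salmon.

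In both cases the logarithm of the optimum has a second term of order $n^{1/3}$, with an explicit coefficient involving the first zero of the Airy function, and the remainder is $O(\ln n)$. The coefficient is positive for codes and negative for designs.
\end{abstract}

\section{Introduction}

A finite set of unit vectors in $\mathbb R^n$ is a spherical code of distance $\theta$ if distinct vectors have inner product at most $\cos\theta$. It is a spherical design of strength $k$ if every polynomial of degree at most $k$ has the same average over the set as over the sphere. Write $M(n,\theta)$ for the size of the largest such code and $N(n,k)$ for the size of the smallest such design.

Delsarte's method \cite{Del} bounds both quantities. Let $\sigma$ be the probability measure on $[-1,1]$ with density proportional to $(1-t^2)^{(n-3)/2}$, and let $P_r$ be its orthogonal polynomials, normalized by $P_r(1)=1$. With $F=\sum_r f_rP_r$ ranging over polynomials of any degree with $f_0>0$, one has \cite{DGS,KL}
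\begin{gather}
M(n,\theta)\le M_{LP}(n,\theta):=\inf\{F(1)/f_0:\ f_r\ge0,\ F\le0\text{ on }[-1,\cos\theta]\},\label{codeLP}\\
N(n,k)\ge N_{LP}(n,k):=\sup\{F(1)/f_0:\ F\ge0\text{ on }[-1,1],\ f_r\le0\text{ for }r>k\}.\label{designLP}
\end{gather}

The classical estimates for these programs are those of Kabatyansky and Levenshtein \cite{KL} for codes and of Yudin \cite{Y} for designs. Samorodnitsky \cite{Sam} proved estimates in the opposite direction, which limit what the programs can achieve. In particular, the exponent of $M_{LP}$ is at least the mean of the exponent in \cite{KL} and the volume exponent $\ln(1/\sin\theta)$. The bound of \cite{KL} was improved exponentially in \cite[Ch.~2]{OAI}. Salmon then found the limit of $\frac1n\ln M_{LP}(n,\theta)$ for fixed $\theta$ \cite{Sal1}, and the limit of $\frac1n\ln N_{LP}(n,k)$ for $k$ proportional to $n$ \cite{Sal2}. His theorems leave a factor $e^{o(n)}$ undetermined. We identify this factor up to $n^{O(1)}$.

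The answers depend on a parameter $\ell>0$. For $m\ge1$ put
\[
q=e^{-2\ell},\qquad c_m=\frac{q^m}{1-q^m},\qquad y_m=4c_m(1+c_m)=\frac1{\sinh^2m\ell},
\]
and let
\begin{gather*}
Z=\sum_{r\ge0}q^{r(r+1)/2}=\prod_{m}(1-q^m)^{(-1)^m},\quad E=\sum_m(-1)^{m-1}mc_m,\quad R=\ln Z+2\ell E,\\
S=2\sum_{m\ \odd}y_m\cosh m\ell,\quad s=\frac2S\sum_{m\ \odd}y_m,\quad
T_{\odd}=\sum_{m\ \odd}m^2y_m,\quad T_{\even}=\sum_{m\ \even}m^2y_m .
\end{gather*}
The two forms of $Z$ agree by Gauss's identity. As functions of $\ell$, $s$ and $E$ are decreasing bijections onto $(0,1)$ and $(0,\infty)$ (Remark~\ref{deriv}). Let $-\alpha=-2.338\ldots$ be the largest zero of the Airy function, and set
\[
s_n=s-\frac{2\alpha}{S}(2T_{\odd})^{1/3}n^{-2/3},\qquad E_n=2E+\alpha(2T_{\even})^{1/3}n^{-2/3}.
\]
In the next two statements $\ell$ lies in a compact subset of $(0,\infty)$, the constant $C$ depends on this subset, and $n$ is sufficiently large.

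\begin{proposition}\label{code}
\ \\
(a) If $\cos\theta\ge s_n+C\frac{\ln n}n$, then $M_{LP}(n,\theta)\ge e^{(n-1)R}$.\\
(b) If $\cos\theta\le s_n-C\frac{\ln n}n$, then $M_{LP}(n,\theta)\le n^Ce^{nR}$.
\end{proposition}

\begin{proposition}\label{design}
\ \\
(a) If $\frac kn(1+\frac kn)\le E_n-C\frac{\ln n}n$, then $N_{LP}(n,k)\le2e^{(n-1)R}$.\\
(b) If $\frac kn(1+\frac kn)\ge E_n+C\frac{\ln n}n$, then $N_{LP}(n,k)\ge n^{-C}e^{nR}$.
\end{proposition}

Solving for $\ell$ gives our main results.

\begin{corollary}\label{codeas}
Let $\theta$ lie in a compact subset of $(0,\pi/2)$, and define $\ell$ by $s(\ell)=\cos\theta$. Then, uniformly in $\theta$,
\[
\ln M_{LP}(n,\theta)=Rn+\alpha\ell\,(2T_{\odd})^{1/3}\,n^{1/3}+O(\ln n).
\]
\end{corollary}

\begin{corollary}\label{designas}
Let $k/n$ lie in a compact subset of $(0,\infty)$, and define $\ell$ by $2E(\ell)=\frac kn(1+\frac kn)$. Then, uniformly in $k$,
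\[
\ln N_{LP}(n,k)=Rn-\alpha\ell\,(2T_{\even})^{1/3}\,n^{1/3}+O(\ln n).
\]
\end{corollary}

The terms $Rn$ are Salmon's. For the kissing angle $\theta=\pi/3$ one has $\ell\approx1.244$ and $R\approx0.2749$, and the coefficient of $n^{1/3}$ is about $2.74$. The duality between codes and designs noted in \cite{Sam} appears here as an exchange of odd and even indices. Our results concern the values of the programs. They do not determine $M(n,\theta)$ or $N(n,k)$, and they say nothing about fixed dimension.

The proofs build on several earlier ideas. Bounding a transform of $F$ by the solution of an obstacle problem, and then locating the positive mass of $F$, is the method of \cite{Sal1,Sal2}. We apply it to a Mellin transform, the tool used for the Euclidean program in \cite[Ch.~1]{OAI}; one majorant then serves both programs. Parts (b) refine the moving subspaces of \cite[Ch.~2]{OAI} and the moving states of \cite{Sal2}, whose parameters were optimized at the exponential scale in \cite{Sal1,Sal2}. The number $\alpha$ already enters the classical bounds through extreme zeros of orthogonal polynomials \cite{Lev}.

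There are two new steps. For parts (a), a quadrature at the Airy zeros shows that no feasible polynomial avoids the $n^{1/3}$ term. For parts (b), we use highest weights with about $\ln n$ rows, and let many weights, with different Perron eigenvalues, share one certificate. The sharing keeps the loss polynomial.

Section~\ref{prelim} contains the lemmas common to the two programs. Codes are treated in Section~\ref{seccode} and designs in Section~\ref{secdesign}.

\section{Preliminaries}\label{prelim}

Put $a=(n-1)/2$. A quantity is \emph{negligible} if it is $O(e^{-ca})$ for some $c>0$. Constants never depend on $n$ or $F$. They can be chosen locally uniformly in $\ell$, since all our functions vary continuously with $\ell$, and the small parameters below need only satisfy strict inequalities on compact sets.

\medskip\noindent{\bf Elliptic functions}\\
With symmetric summation, define
\begin{gather*}
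w(\xi)=\sum_{m\in2\mathbb Z+1}\tanh\frac{\xi-m\ell}2,\qquad
\Pi(\tau)=\sum_{m\in2\mathbb Z}\frac1{\sinh(\tau-m\ell)},\\
\omega(\tau)=1-w(\ell-\tau)=\sum_{m\in2\mathbb Z}\tanh\frac{\tau-m\ell}2 .
\end{gather*}
These functions are odd, real on $\mathbb R$ and $2\pi i$-periodic. Also $w(\xi+2\ell)=w(\xi)+2$ and $w(\xi)-w(\xi+i\pi)=2\Pi(\ell-\xi)$. The function $\Pi$ is a rescaling of Jacobi's function $\mathrm{cs}$, with period $2\ell$ and antiperiod $i\pi$. Its product and half-period formulas \cite[Ch.~22]{DLMF} read
\begin{equation}\label{product}
\Pi(\tau)=\frac1{\sinh\tau}\prod_{m\ge1}(1-y_m\sinh^2\tau)^{(-1)^{m-1}},\qquad \Pi(\tau)\Pi(\ell-\tau)=S,
\end{equation}
where the constants are found by letting $\tau\to0$.

\begin{lemma}\label{fourier}
For $|\Re\xi|<2\ell$,
\begin{gather*}
t(\xi):=1-\frac{w(\xi)}{\Pi(\ell-\xi)}=\frac2S\sum_{m\ \odd}y_m\cosh m\xi,\\
Q(\xi):=\omega(\xi)\,\omega(\xi+i\pi)=1+8E-4\sum_{m\ \even}y_m(\cosh m\xi-1).
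\end{gather*}
\end{lemma}

\begin{proof}
The function $St=S-w\Pi$ has antiperiod $i\pi$, and $Q$ has period $i\pi$. Modulo $i\pi$ their poles are the points $j\ell$ with $j\ne0$ even, with residues $-j$ and $2j$ respectively. Away from the poles both grow at most polynomially. A periodic entire function of polynomial growth is constant, so, summing over even $j>0$,
\begin{gather*}
St=\sum_jj\Big(\frac1{\sinh(j\ell-\xi)}+\frac1{\sinh(j\ell+\xi)}\Big),\\
Q=\mathrm{const}-\sum_j2j\big(\coth(j\ell-\xi)+\coth(j\ell+\xi)-2\big).
\end{gather*}
Expand in powers of $e^{-j\ell}$ and use $\sum_j2je^{-jm\ell}=y_m$. Finally, $Q(0)=2\omega'(0)=\sum_{r\in\mathbb Z}\cosh^{-2}r\ell=1+8E$.
\end{proof}

Let $\mathcal A$ be the cylinder $0<\Re\xi<\ell$ modulo $2\pi i$, and let $I=w(i\mathbb R)$, a symmetric segment of the imaginary axis.

\begin{lemma}\label{potential}
The function $w$ maps $\mathcal A$ conformally onto $\{\Re w<1\}\setminus I$. The function $\upsilon=\ln\frac2{1-t}$ has a single-valued branch on $\mathcal A$ which is real on $i\mathbb R$. Regard
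\[
U=\Re\int_0^\xi\upsilon\,dw,\qquad \mathcal V=\int_1^2\ln\Big|1-\frac wx\Big|\,dx,\qquad H=U+\mathcal V
\]
as harmonic functions of $w$. Then:

(i) $U=0$ on $I$, and $U<0$ on the rest of the imaginary axis.

(ii) In the variable $\tau=\ell-\xi$, the function $H$ extends harmonically across the circle $\Re\tau=0$. Near this circle $dH=-\Re\big(\ln\frac{Q-\omega^2}{1-\omega^2}\,d\omega\big)$, and on it $H=2R$.
\end{lemma}

\begin{proof}
We have $\Re w=0$ on $\Re\xi=0$, and $\Re w=1$ on $\Re\xi=\ell$ except at the simple pole $\ell+i\pi$, of residue $2$. So $\Re w<1$ in $\mathcal A$, and the circle $\Re\xi=\ell$ traces the line $\Re w=1$ once, with nonzero derivative. By the argument principle each value in $\{\Re w<1\}\setminus I$ is taken exactly once. No point of $\mathcal A$ maps to $I$, since nearby values would then be taken twice. By symmetry, and since $w'(0)>0$, the half $0<\Im\xi<\pi$ corresponds to $\Im w>0$.

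Let $\zeta=\cosh\xi$ and $h(\zeta)=\sum_{m\ \odd}(\cosh m\ell+\zeta)^{-1}$. Then $w=2h(\zeta)\sinh\xi$ and $\frac2{1-t}=1+h(-\zeta)/h(\zeta)$. Since $|\zeta|<\cosh\ell$, both $h(\pm\zeta)$ have positive real part, so we may take the principal logarithm. If $\Im w>0$, then $\Im\zeta>0$, so $\Im h(-\zeta)>0>\Im h(\zeta)$ and $\Im\upsilon>0$. On $\Re\xi=0$ the form $\upsilon\,dw$ is imaginary, so $U$ is single-valued and vanishes on $I$. Above $I$ we have $\frac d{dy}U(iy)=-\Im\upsilon<0$. This proves (i).

Next, $dH=\Re(\ln\Theta\,dw)$, where
\[
\Theta=\frac{2\Pi(\tau)(1-w)}{w(2-w)}=\frac{Q-\omega^2}{1-\omega^2}
\]
and the logarithm is real for $0<\tau<\ell$. On $\Re\tau=0$ we have $Q>0$ by Lemma~\ref{fourier}, and $\omega$ is imaginary, so $\Theta>0$. At the pole of $\omega$ we have $\ln\Theta=O(\omega^{-2})$. Hence $H$ extends across the circle and is constant on it. Unfolding the series for $\omega'$, the constant is
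\[
\int_0^1\ln\Theta\,dw=1-2\ln2+\int_{\mathbb R}\frac{\ln|2\Pi(\tau)|}{4\cosh^2(\tau/2)}\,d\tau .
\]
An elementary integration in the variable $e^\tau$ gives
\[
\int_{\mathbb R}\frac{\ln|2\sinh(\tau-x)|}{4\cosh^2(\tau/2)}\,d\tau=x\coth x .
\]
Insert (\ref{product}), with $1-y_m\sinh^2\tau=y_m\sinh(m\ell-\tau)\sinh(m\ell+\tau)$. The $m$-th term has absolute integral $O(e^{-m\ell})$, so we may integrate termwise. The result is $2\sum_m(-1)^{m-1}(m\ell\coth m\ell-\ln(2\sinh m\ell))=2R$.
\end{proof}

\noindent{\bf The Mellin transform}\\
For $F=\sum f_rP_r$ and $\Re z<a$, Rodrigues' formula and integration by parts give
\begin{gather*}
\Phi(z):=\int F(t)\Big(\frac{1-t}2\Big)^{-z}d\sigma(t)=\frac{\Gamma(2a)\Gamma(a-z)}{\Gamma(a)\Gamma(2a-z)}\,f(z),\qquad
f(z):=\sum_rf_r\frac{(z)_r}{(2a-z)_r},
\end{gather*}
where $(z)_r=z(z+1)\cdots(z+r-1)$.

\begin{lemma}\label{majorant}
Suppose $\int|F|\,d\sigma\le1$ and $\sum|f_r|\le e^{2aR}$. Then $f(aw)=O(e^{aH(w)})$ for $\Re w\le1$, and $\Phi(aw)=O(e^{aU(w)})$ for $\Re w\le\frac12$.
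\end{lemma}

\begin{proof}
By Stirling's formula, $|\Phi(aw)|\asymp e^{-a\mathcal V(w)}|f(aw)|$ for $\Re w\le\frac12$. On $I$ we have $|\Phi|\le1$, so $f(aw)=O(e^{aH})$ there. For $\Re z\le a$ we have $|(z)_r|\le|(2a-z)_r|$, so $|f(aw)|\le e^{2aR}=e^{aH}$ on $\Re w=1$. The function $f$ is rational and regular at infinity. Apply the maximum principle to $\ln|f(aw)|-aH$ on $\mathcal A$.
\end{proof}

\noindent{\bf Airy functions}\\
Fractional powers are principal. Let $-\alpha_j$ be the zeros of $\Ai$, with $\alpha_1=\alpha$. We use the following standard facts \cite[\S\S9.2, 9.7, 9.9]{DLMF}: $|\Ai|\le1$ on $\mathbb R$, $\Ai\Bi'-\Ai'\Bi=1/\pi$, $\alpha_j\asymp j^{2/3}$ and $\Ai'(-\alpha_j)^2\asymp j^{1/3}$. The asymptotic expansions also give, on large circles with $\frac23|z|^{3/2}\in\pi\mathbb Z+\frac\pi4$,
\begin{equation}\label{airy}
\frac1{\Ai(z)}=O\big(|z^{1/4}e^{\frac23z^{3/2}}|\big),\qquad
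\Bi(z)\mp i\Ai(z)=O\big(|e^{\frac23z^{3/2}}|\big)\quad(\pm\Im z\ge0).
\end{equation}

\begin{lemma}\label{saddle}
Let $\Psi(\tau,u)$ be analytic near $(0,u_*)$, odd in $\tau$, and real for real arguments. Suppose $\partial_\tau\Psi=(\upsilon(\tau)-u)\,b(\tau,u)$ with analytic factors, where $\upsilon=u_*+\beta\tau^2+\cdots$ is even and real on $\mathbb R$, $\beta>0$, and $b_0=b(0,u_*)>0$. Let $\tau_u$ be a small root of $\upsilon(\tau)=u$ with $\Re\tau_u\ge0$. Then
\[
\Re\Psi(\tau_u,u)=-\tfrac43\Re\varphi(u)^{3/2},
\]
where $\varphi$ is analytic and real on $\mathbb R$, $\varphi(u_*)=0$ and $\varphi'(u_*)^3=b_0^2/(4\beta)$.

Choose $\epsilon$, then $\eta$, then $\delta$ sufficiently small. For every complex $u$ with $|u-u_*|\le\delta$, the points $\eta\pm i\epsilon$ are joined in the rectangle $0\le\Re\tau\le\eta$, $|\Im\tau|\le\epsilon$ by a path of bounded length on which $\Re\Psi\le\Re\Psi(\tau_u,u)$.
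\end{lemma}

\begin{proof}
The function $-\frac34\Psi(\tau,\upsilon(\tau))=\frac12b_0\beta\tau^3+\cdots$ has an odd real cube root, which locally preserves the right half-plane. Its square is even, hence analytic in $u=\upsilon(\tau)$. This square is $\varphi$.

Let $x=\Re\tau_u$. Since $\partial_\tau^2\Psi(\cdot,\Re u)$ is imaginary on the imaginary axis, $\Re\partial^2_\tau\Psi(x+iy,\Re u)\ge b_0\beta x$. Since $\upsilon$ is real there, $\Im u=O(x|\tau_u|)$. Hence $\Re\partial_\tau^2\Psi(x+iy,u)\ge0$ for $|y|\le\epsilon$. So $\Re\Psi$ is concave on this vertical segment, with its maximum at $\tau_u$. Continue horizontally from $x\pm i\epsilon$ to $\eta\pm i\epsilon$. There $\partial_\tau\Psi$ is close to $-b_0\beta\epsilon^2$, so $\Re\Psi$ decreases.
\end{proof}

The next lemma produces the $n^{1/3}$ term in parts (a). The measure $\mathfrak m$ in it is either $p(u)\,du$, or has masses $\frac2ap(u)$ at the points of a translate of $\frac2a\mathbb Z$.

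\begin{lemma}\label{edge}
Let $\varphi$ be as in Lemma~\ref{saddle}, and let $\delta>0$ be small. There is a constant $C$ with the following property. Define $u_0$ by $\varphi(u_0)=-\alpha a^{-2/3}+C\frac{\ln a}a$. Then for large $a$ no real measure $\mathfrak m$ of total variation $1$ satisfies all of the following.

(i) $\mathfrak m(\mathbb R)\ge0$, and $p(u)\le0$ for $u\le u_0$.

(ii) $|\mathfrak m|([u_*+\delta',\infty))$ is negligible for each fixed $\delta'>0$.

(iii) For $|u-u_*|\le\delta$, $p$ differs negligibly from a function $g$ which is analytic in this disc, real on $\mathbb R$, and satisfies $|g|\le a^2|\exp(-\frac43a\varphi^{3/2})|$.
\end{lemma}

\begin{proof}
Suppose $\mathfrak m$ exists. By (i), $|\mathfrak m|([u_0,\infty))\ge\frac12$. We will show that this mass is $o(1)$.

\emph{Smoothing.} Let $N=\lceil100\ln a\rceil$, let $\phi$ be the density of a sum of $N$ independent variables uniform on $[-\frac1a,\frac1a]$, and put $g_1=g*\phi$. Shrink the disc so that the derivative of $\varphi^{3/2}$ is small. Then $|g_1|\le a^3|\exp(-\frac43a\varphi^{3/2})|$, and $|g|\le a^3$ within $8N/a$ of the real axis. Moreover
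\begin{equation}\label{smooth}
\mathfrak m*\phi=g_1+O(a^{-100})
\end{equation}
on a fixed interval about $u_*$. This is clear in the continuous case. In the lattice case, within $N/a$ of a real point, $g$ differs from its Taylor polynomial of degree $N-1$ by at most $2a^38^{-N}$. For such a polynomial the lattice sum against a translate of $\phi$ equals the integral, by Poisson summation, since $\hat\phi$ vanishes to order $N$ at the nonzero dual lattice points.

\emph{Localization.} Take $\rho$ within $O(1/a)$ of a small constant, so that (\ref{airy}) holds on $|z|=a^{2/3}\rho$. Put $\Lambda=C_1\ln a$ and $h=C_2\frac{\ln a}a$, and use the variable $v=\varphi(u)-h$. Define
\[
\chi(v)=\sqrt{\Lambda/\pi}\int_{-\infty}^0e^{-\Lambda(x+v+\rho/2)^2}dx,\qquad G(v)=\chi(v)\,g_1(u)\,\frac{du}{dv}.
\]
On $|v|=\rho$ we have $G=O\big(a^{3-2C_2\Re\sqrt v}\,|\chi(v)e^{-\frac43av^{3/2}}|\big)$. On the arc $\Re v<0$, $|\Im v|\le\rho/4$ we have $|\chi|\le e^{-\Lambda\rho^2/8}$. On the rest of the circle $|\chi|\le e^{\Lambda\rho^2}$ and $\Re\sqrt v\ge\sqrt\rho/8$. Choosing $C_1$ large and then $C_2$ large gives
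\begin{equation}\label{circle}
|G(v)|\le a^{-100}\,|e^{-\frac43av^{3/2}}|\qquad(|v|=\rho).
\end{equation}
On $\mathbb R$ we have $0\le\chi\le1$, and $1-\chi\le e^{-\Lambda\rho^2/16}$ for $v\ge-\rho/4$. Let $v_j=-\alpha_ja^{-2/3}$. If $C$ is large, then (i), (ii) and (\ref{smooth}) imply
\begin{equation}\label{signs}
G\le O(a^{-100})\ \text{ on }[-2\rho,v_1+\tfrac1a],\qquad \int_{-\rho}^\rho G\,dv\ge-O(a^{-100}).
\end{equation}
For the second inequality, note that up to these errors the cutoff removes only nonpositive mass.

\emph{Quadrature.} Integrate $G(v)\,(\Bi/\Ai)(a^{2/3}v)$ over $|v|=\rho$. The residues give $-2i\sum\lambda_jG(v_j)$, where $\lambda_j=a^{-2/3}\Ai'(-\alpha_j)^{-2}$ and the sum is over the $O(a)$ nodes inside the circle. By (\ref{airy}) and (\ref{circle}), replacing $\Bi/\Ai$ by $\pm i$ on the upper and lower semicircles changes the integral by $O(a^{-99})$. The semicircles can then be collapsed to the diameter, so
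\[
\int_{-\rho}^\rho G\,dv=\sum\lambda_jG(v_j)+O(a^{-99}).
\]
Here $\lambda_j\ge c/a$ and $\sum\lambda_j=O(1)$. Now (\ref{signs}) forces $G(v_j)=O(a^{-98})$ at every node.

\emph{Interpolation.} Cauchy's estimate gives $G''=O(a^5)$ within $1/a$ of the diameter. Put $\epsilon_1=a^{-48}$. The upper bound (\ref{signs}) at $v_j\pm\epsilon_1$ gives $G'(v_j)=O(a^5\epsilon_1)$. Thus
\begin{equation}\label{node}
G(v)=O\big(a^5(\epsilon_1+|v-v_j|)^2\big)\qquad(|v-v_j|\le1/a).
\end{equation}
Apply Cauchy's formula to $G(v)/\Ai(a^{2/3}v)^2$ in the disc $|v|<\rho$ with the discs $|v-v_j|\le\epsilon_1$ removed. This quotient is $O(a^{-99})$ on the large circle and $O(a^5)$ on the small ones. Hence $G(v)=O(a^6\sqrt{\epsilon_1})=O(a^{-18})$ for real $|v|\le\rho/4$ at distance at least $\sqrt{\epsilon_1}$ from the nodes. Closer to the nodes (\ref{node}) gives the same bound. So $g_1=O(a^{-18})$ on a fixed interval about $u_*$.

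Finally, write $Dg=g-g*\phi$, so that $g=\sum_{j=0}^8D^jg_1+D^9g$. At real points with $\varphi\ge-3a^{-2/3}$, Cauchy's estimate on discs of radius $a^{-2/3}$ gives $g^{(9)}=O(a^8)$. Hence $D^9g=O(N^9/a)$, and $g=o(1)$, on $[u_0,u_*+\delta']$ for a fixed $\delta'>0$. With (ii), this gives $|\mathfrak m|([u_0,\infty))=o(1)$.
\end{proof}

\noindent{\bf Representations of the rotation group}\\
Let $\nu_1>\dots>\nu_L>0$ be integers, let $\nu_m=0$ for $m>L$, and assume $n\ge2L+4$. Put $\lambda=(\nu_1,\nu_3,\dots)$ and $\mu=(\nu_2,\nu_4,\dots)$. Let $V_\lambda$ and $W_\mu$ be the irreducible unitary representations, with these highest weights, of $SO(n)$ and of the stabilizer $SO(n-1)$ of a unit vector $o$. Then $W_\mu$ occurs exactly once in $V_\lambda$. Let $o_1,\dots,o_{n-1}$ be an orthonormal basis of $o^\perp$, and let $Y_r$ generate the rotation of $o$ toward $o_r$. The operator $-\sum Y_r^2$ is a difference of Casimir operators, and acts on $W_\mu\subset V_\lambda$ as
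\[
K(\nu)=\sum_m(-1)^{m-1}\nu_m(\nu_m+n-1-m).
\]
Call an index \emph{moving} if it has the parity of $L$, and \emph{fixed} otherwise. Put $\sg_m=-1$ for moving $m$ and $\sg_m=1$ for fixed $m$. From now on $j$ denotes a moving index. For $\nu'=\nu\pm e_j$ of the same form as $\nu$, and with $\hat\nu_m=\nu_m+\frac{n-1-m}2$, let
\begin{equation}\label{gamma}
\gamma(\nu,\nu')=\frac{\hat\nu_j\pm\frac{n-1-L}2}{2\hat\nu_j}\cdot
\frac{\prod_{m\le L\text{ fixed}}|(\hat\nu_j\pm\frac12)^2-\hat\nu_m^2|}{\prod_{m\le L\text{ moving},\,m\ne j}|\hat\nu_j^2-\hat\nu_m^2|}.
\end{equation}

\begin{theorem}[Gelfand--Tsetlin formulas; see {\cite[\S18.1]{VK}, \cite{Gould,Kra}}]\label{GT}
There are equivariant isometries $\iota_{\lambda\mu}:W_\mu\to V_\lambda$ with the following properties.

(a) For odd $L$ there are $SO(n)$-maps $C_{\lambda\lambda'}:\mathbb C^n\otimes V_{\lambda'}\to V_\lambda$, independent of $\mu$, with $C_{\lambda\lambda'}C_{\lambda\lambda'}^*=1$ and
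\[
C_{\lambda\lambda'}(o\otimes\iota_{\lambda'\mu}v)=\sqrt{\gamma(\nu',\nu)}\ \iota_{\lambda\mu}v .
\]

(b) For even $L$ there are $SO(n-1)$-maps $C_{\mu\mu'}:\mathbb C^{n-1}\otimes W_{\mu'}\to W_\mu$, independent of $\lambda$, with $C_{\mu\mu'}C_{\mu\mu'}^*=1$ and
\[
\iota_{\lambda\mu}^*Y_r\iota_{\lambda\mu'}v=\sqrt{\gamma(\nu,\nu')}\ C_{\mu\mu'}(o_r\otimes v).
\]
\end{theorem}

Part (a) gives the Wigner coefficients of the vector representation, and (b) the reduced matrix elements of the generators. In (\ref{gamma}) the factors from zero rows have been telescoped, after which the formula is the same for both parities of $n$. The sign in the Gelfand--Tsetlin formulas depends only on whether a row is raised or lowered, and is absorbed in the maps $C$.

We take $L$ odd for codes and even for designs. Put $n_m=nc_m$. Let $L$ be the largest index of that parity for which $n_L$ exceeds a large constant, so that $L=O(\ln n)$ and $n_L=O(1)$. Write $\delta_m=\nu_m-n_m$. Call $\nu$ \emph{typical} if $\delta_1,\delta_2=O(\sqrt n)$ and $|\delta_m|\le2\sqrt{(1+c_1)n_m}$ for $3\le m\le L$. Then $\delta_m=O(\sqrt{n_m})$ for all $m\ge1$. If the constant is large enough, then also $\nu_m\asymp n_m$ for $m\le L$, and $\nu_{m+1}\le\sqrt q\,\nu_m$. Put
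\[
J_j(\nu)=\sqrt{\gamma(\nu,\nu+e_j)\gamma(\nu+e_j,\nu)},\qquad
J_j^0=\begin{cases}y_j/S&\text{for codes},\\ n^2y_j/4&\text{for designs.}\end{cases}
\]

\begin{lemma}\label{linear}
For typical $\nu$ and $j\le L$ we have $\ln(J_j/J_j^0)=\mathcal L_j(\nu)+O(1/n_j)$. Here $\mathcal L_j$ is linear in $(\delta_m)$, $\mathcal L_j(\nu)=O(n_j^{-1/2})$, and $\mathcal L_j(\nu+e_j)-\mathcal L_j(\nu)=O(1/n_j)$. Moreover,
\[
2\sum_{j\le L}y_j(1+\mathcal L_j)=B(\nu)-\frac4n\sum_m\sg_mm\,\delta_m+O(1/n),
\]
where $B=Ss$ for codes and $B=4K(\nu)/n^2-4E$ for designs.
\end{lemma}

\begin{proof}
The $m$-th factor of (\ref{gamma}) is $(|\nu_j-\nu_m|+d)(\nu_j+\nu_m+n-d')$, with $0\le d\le|m-j|$ and $0\le d'\le m+j$. For $m>j$ write it as its value at $\nu_m=0$ times $(1-\frac{\nu_m}{\nu_j+d})(1+\frac{\nu_m}{\nu_j+n-d'})$. The values at $\nu_m=0$ telescope, replacing $L$ by $j$ in the first fraction of (\ref{gamma}).

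Now drop $d$ and $d'$, and replace $\nu_j+1$ by $\nu_j$. The logarithm of the $m$-th factor changes by $O(\frac{j-m}{n_m}+\frac jn)$ for $m<j$, and by $O(\frac{(m-j)n_m}{n_j^2}+\frac{mn_m}{n^2})$ for $m>j$. These errors sum to $O(1/n_j)$. So, up to a factor $e^{O(1/n_j)}$, $J_j$ equals $\frac12\Gamma_j(\nu/n)$ for codes and $\frac{n^2}8\Gamma_j(\nu/n)$ for designs, where
\[
\Gamma_j(x)=\sqrt{\frac{\tilde y_j}{1+\tilde y_j}}\prod_{m<j}(\tilde y_m-\tilde y_j)^{\sg_m}\prod_{m>j}\Big(1-\frac{\tilde y_m}{\tilde y_j}\Big)^{\sg_m},\qquad \tilde y_m=4x_m(1+x_m).
\]
Let $\mathcal L_j$ be the differential of $\ln\Gamma_j$ at $x=(c_m)$, applied to $(\delta_m/n)$. Along the segment from $(c_m)$ to $\nu/n$, the first and second derivatives of the logarithm of the $m$-th factor are $O(n_m^{-1/2})$ and $O(1/n_m)$ for $m\le j$. For $m>j$ they are $O(n_m^{1/2}/n_j)$ and $O(n_m^{1/2}/n_j^{3/2})$. Summing bounds $\mathcal L_j$ and the Taylor remainder as claimed.

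It remains to evaluate $\Gamma_j$ and its derivatives at $(c_m)$. Vary only $\tilde y_j=\sinh^{-2}\tau$. By (\ref{product}),
\[
\Gamma_j=\tanh\tau\,\big|(\sinh^{-2}\tau-y_j)\,\Pi(\tau-j\ell)\big|
\]
for designs, and $\Gamma_j$ is this expression divided by $S$ for codes. Since $\Pi(x)=1/x+O(x)$, at $\tau=j\ell$ the expression equals $2y_j$ and has logarithmic derivative $-\coth2j\ell$. This gives $J_j^0$, the bound on the increment of $\mathcal L_j$, and
\[
2y_j\frac{\partial\ln\Gamma_j}{\partial\tilde y_j}=\tanh j\ell\,\coth2j\ell .
\]
For $m\ne j$,
\[
2y_j\frac{\partial\ln\Gamma_j}{\partial\tilde y_m}=-\sg_m\frac{2y_j}{y_j-y_m}=-\sg_m\tanh m\ell\,\big(\coth(m-j)\ell+\coth(m+j)\ell\big).
\]
The symmetric sum of $\coth(m-j)\ell$ over all integers $j\ne m$ of one parity telescopes to $m$. For designs the term $j=0$ is missing. Since $d\tilde y_m/dx_m=4\coth m\ell$, summing over all moving $j\ge1$ gives
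\begin{equation}\label{lagrange}
\sum_j2y_j\frac{\partial\ln\Gamma_j}{\partial x_m}=\begin{cases}-4\sg_mm&\text{for codes},\\-4\sg_m(m-\coth m\ell)&\text{for designs.}\end{cases}
\end{equation}
The terms $j>L$ contribute $O(1/n)$ to $\sum y_j(1+\mathcal L_j)$. This finishes the proof for codes. For designs use in addition
\[
\frac{4K}{n^2}=\sum_m\sg_m\Big(y_m+\frac{4\delta_m}n\coth m\ell\Big)+O(1/n),\qquad
\sum_{m\ \odd}y_m-3\sum_{m\ \even}y_m=4E .
\]
Both sides of the last identity equal $4\sum_{m,r\ge1}r(q^{mr}-4q^{2mr})$.
\end{proof}

\begin{remark}\label{deriv}
We have $s=\sum_{j\ \odd}\Gamma_j$ at $x=(c_m)$, and $(\ln Z)'=-2E$. Differentiate in $\ell$ and use (\ref{lagrange}); the double series converges absolutely. This gives
\[
s'=4E'/S,\qquad R'=2\ell E'.
\]
The series for $Z$ shows that $(\ln Z)''$ is a positive variance, so $E'<0$, and that $E$ takes every positive value. Also $s\le1/\cosh\ell$, and $1-s=\frac2S\sum_{m\ \odd}(1+\cosh m\ell)^{-1}=O(\ell)$ as $\ell\to0$. So $s$ takes every value in $(0,1)$.
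\end{remark}

Two moving parts of $\nu$ are \emph{adjacent} if they differ by some $\pm e_j$. We write $\dim$ for the dimension of the representation attached to a moving or fixed part.

\begin{lemma}\label{trial}
There are a set $\mathcal M$ of fixed parts, a connected set $\Omega$ of moving parts, and a unit vector $\psi$, positive on $\Omega$ and zero elsewhere, with the following properties. Every $\nu\in\Omega\times\mathcal M$ is typical, and
\begin{equation}\label{count}
\sum_\Omega\dim\Big/\sum_{\mathcal M}\dim\ \le\ n^{O(1)}e^{\pm nR},
\end{equation}
with $+$ for codes and $-$ for designs. For every fixed part in $\mathcal M$, the quantity
\[
\Sigma=2\sum_{j\le L}J_j^0\sum_{\Omega}\psi(\nu)\psi(\nu+e_j)\Big(1+\ln\frac{J_j(\nu)}{J_j^0}\Big)
\]
satisfies $\Sigma\ge s_n-O(\frac{\ln n}n)$ for codes, and $2(\sum_\Omega\psi^2K-\Sigma)\le n^2(E_n+O(\frac{\ln n}n))$ for designs.
\end{lemma}

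\begin{proof}
For either part of a typical $\nu$,
\[
e^{-O(L)}\prod\binom{n+\nu_m-1}{\nu_m}\le\dim\le\prod\binom{n+\nu_m-1}{\nu_m},
\]
with products over the indices of that part. The upper bound holds because the representation embeds in a tensor product of symmetric powers. For the lower bound, Weyl's formula writes $\dim$ as the product of the dimensions of the spaces of harmonics of degree $\nu_m$ in $n-m+1$ variables, times one factor of size at least $1-\nu_{m'}/\nu_m$ for each pair $m<m'$. The former are at least $e^{-O(m\nu_m/n)}\binom{n+\nu_m-1}{\nu_m}$. The latter have product $e^{-O(L)}$, by geometric decay.

The distribution $\binom{n+x-1}{x}q^{mx}(1-q^m)^n$ on the integers $x\ge0$ has mean $n_m$ and variance $n_m(1+c_m)$. Draw the fixed entries with $m\le L$ independently from these distributions. By Chebyshev's inequality, all lie within two standard deviations of their means with probability at least $(3/4)^L=n^{-O(1)}$. On this event $\sum_{\text{fixed}}m\nu_m$ takes $O(n)$ values. Let $X$ be the most likely one, and let $\mathcal M$ be the corresponding set of fixed parts. Since $\prod_{m>L}(1-q^m)^{-n}=O(1)$,
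\[
\sum_{\mathcal M}\dim\ge n^{-O(1)}q^{-X}\prod_{m\text{ fixed}}(1-q^m)^{-n}.
\]

Choose an even integer $X_0=X-\sum_m\sg_mmn_m+O(1)$, and put $z=X_0-\sum_jj\nu_j$. For fixed parts in $\mathcal M$ we then have $z=\sum_m\sg_mm\delta_m+O(1)$. Let $j_0\in\{1,2\}$ be the first moving index. We use $z$ and the $\nu_j$ with $j_0<j\le L$ as coordinates, and define $\Omega$ by
\[
z\in j_0\mathbb Z\cap(0,\sqrt n\,],\qquad|\delta_j|\le\sqrt{n_j}\quad(j_0<j\le L).
\]
This set is connected, and on it $\delta_{j_0}=O(\sqrt n)$. Since $z>0$, we have $\sum_\Omega\dim\le q^{-X_0}\prod_j(1-q^j)^{-n}$. As $X_0-X=\pm nE+O(1)$, (\ref{count}) follows.

Let $T=\sum_jj^2y_j$ and $D=(Tn/4)^{1/3}$. Take $\psi=\phi(z)\prod_{j_0<j\le L}\chi_j(\nu_j)$, a product of unit vectors, where $\chi_j$ is a sine arch on the range of $\nu_j$, and $\phi(z)$ is proportional to $\Ai(z/D-\alpha)$. The Airy equation gives, for integrals over $(-\alpha,\infty)$,
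\[
\int(\Ai')^2=\frac\alpha3\int\Ai^2,\qquad\int(x+\alpha)\Ai^2=\frac{2\alpha}3\int\Ai^2 .
\]
Comparing sums with integrals, $\sum z\psi^2=\frac23\alpha D+O(1)$. Also $\|\phi(\cdot+j)-\phi\|\le\frac j{j_0}\|\phi(\cdot+j_0)-\phi\|$, and $\sum_x\chi_j(x)\chi_j(x+1)=1-O(1/n_j)$. Therefore
\[
\epsilon_j:=1-\sum\psi(\nu)\psi(\nu+e_j)\le\frac{\alpha j^2}{6D^2}+O\Big(\frac{j^2}n+\frac1{n_j}\Big).
\]
Writing $\psi\psi'=\frac12(\psi^2+\psi'^2)-\frac12(\psi-\psi')^2$, we get
\[
\sum\psi(\nu)\psi(\nu+e_j)\mathcal L_j=\sum\psi^2\mathcal L_j+O(1/n_j+\epsilon_jn_j^{-1/2}).
\]
Since $y_j\asymp n_j/n$, the error terms, weighted by $y_j$, add up to $O(L/n)$. By Lemma~\ref{linear}, the sum $\Sigma$ with weights $y_j$ in place of $J_j^0$ is at least
\[
\sum\psi^2B-\frac{\alpha T}{3D^2}-\frac{8\alpha D}{3n}-O\Big(\frac Ln\Big)=\sum\psi^2B-2\alpha(2T)^{1/3}n^{-2/3}-O\Big(\frac{\ln n}n\Big).
\]
Multiply by $1/S$ for codes and by $n^2/4$ for designs.
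\end{proof}

\section{Lower and upper bounds on $M_{LP}(n,\theta)$}\label{seccode}

\begin{proof}[Proof of Proposition~\ref{code}(a)]
Suppose $F$ is feasible in (\ref{codeLP}) and $F(1)/f_0\le e^{2aR}$. Normalize so that $\int|F|\,d\sigma=1$. Then $f_0\le1$, so $\sum|f_r|=F(1)\le e^{2aR}$ and Lemma~\ref{majorant} applies. Let $\mathfrak m=p(u)\,du$ be the image of $F\,d\sigma$ under $u=\ln\frac2{1-t}$. Its Laplace transform is $\Phi$, so for small $\eta>0$
\begin{equation}\label{inversion}
p(u)=\frac a{2\pi i}\int_{\Re w=\eta}\Phi(aw)e^{-awu}\,dw,\qquad\Phi(aw)=O(e^{aU(w)}).
\end{equation}
We verify the conditions of Lemma~\ref{edge} with $u_*=\ln\frac2{1-s}>0$.

By Lemma~\ref{fourier}, $\upsilon\le u_*$ on the circle $\Re\xi=0$, with equality only at $\xi=0$. By Lemma~\ref{potential}(i), $U(\eta+iy)\le\int_0^\eta\Re\upsilon(x+iy)\,dx$, and $U<0$ near each imaginary point outside $I$. Since $H$ is bounded, $U\le O(1)-\ln|w|$ for large $|w|$, which controls the distant part of the integral in (\ref{inversion}). By compactness, given $\epsilon,\delta'>0$ there is $\delta_0>0$ such that for all small $\eta$
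\begin{equation}\label{slopes}
U(\eta+iy)\le(u_*+\tfrac12\delta')\eta\quad(y\in\mathbb R),\qquad U(\eta+iy)\le(u_*-\delta_0)\eta\quad(|y|\ge\epsilon).
\end{equation}
The first bound gives $p(u)=O(ae^{-a\eta(u-u_*-\delta'/2)})$, and hence (ii).

Let $g$ be the part of (\ref{inversion}) with $|\Im w|\le\epsilon$. By the second bound in (\ref{slopes}), $p-g$ is negligible for $u\ge u_*-\delta_0/2$. The side $\Re w>0$ of $w=0$ corresponds to a neighbourhood of $\xi=0$, where $w$ is a local coordinate and $\upsilon$ is even in $w$. Since $w'(0)=S(1-s)$ and $t=s+T_{\odd}\xi^2/S+\cdots$,
\[
\upsilon=u_*+\beta w^2+\cdots,\qquad\beta=\frac{T_{\odd}}{S^3(1-s)^3}.
\]
Apply Lemma~\ref{saddle} to $\Psi(w,u)=\int_0^w\upsilon\,dw-uw$, with $b=1$, and move the path of integration in $g$ accordingly. This gives (iii), with $\varphi'(u_*)=(4\beta)^{-1/3}$.

The point $u_0$ of Lemma~\ref{edge} corresponds to the inner product
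\[
1-2e^{-u_0}=s-(1-s)\,\alpha(4\beta)^{1/3}a^{-2/3}+O\Big(\frac{\ln n}n\Big)=s_n+O\Big(\frac{\ln n}n\Big).
\]
For large $C$ this is at most $\cos\theta$. Since $\mathfrak m(\mathbb R)=f_0>0$, condition (i) holds too, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{code}(b)]
Apply Lemma~\ref{trial} with $L$ odd, so that $\lambda\in\Omega$ and $\mu\in\mathcal M$. On ordered adjacent pairs $\lambda'=\lambda\pm e_j$ in $\Omega$ define the symmetric probability distribution $\varpi(\lambda,\lambda')=J_j^0\psi(\lambda)\psi(\lambda')/\Sigma_0$, where $\Sigma_0$ is the normalizing sum. Let $\varpi(\lambda)$ be its marginal, and put
\[
b_{\lambda\lambda'}=\sqrt{\varpi(\lambda,\lambda')/\varpi(\lambda)},\qquad V=\bigoplus_{\lambda\in\Omega}V_\lambda,\qquad
\mathcal B=\sum b_{\lambda\lambda'}C_{\lambda\lambda'}:\mathbb C^n\otimes V\to V.
\]
By Schur's lemma $\mathcal B\mathcal B^*=1$. Note that $\mathcal B$ does not depend on $\mu$.

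For $\mu\in\mathcal M$, the map $\mathcal B(o\otimes\cdot)$ acts on the copies of $W_\mu$ in $V$ by the irreducible nonnegative matrix $b_{\lambda\lambda'}\sqrt{\gamma(\nu',\nu)}$. Let $\beta_\mu$ be its Perron eigenvalue and $v$ its positive eigenvector. Jensen's inequality gives, for each $\lambda$,
\[
\ln\beta_\mu\ge\sum_{\lambda'}b_{\lambda\lambda'}^2\ln\frac{\sqrt{\gamma(\nu',\nu)}\,v_{\lambda'}}{b_{\lambda\lambda'}v_\lambda}.
\]
Average with weights $\varpi(\lambda)$. By symmetry $v$ cancels, and
\[
\ln\beta_\mu^2\ge\ln\Sigma_0+\sum\varpi(\lambda,\lambda')\ln\frac{J_j}{J_j^0}+\sum\varpi(\lambda)\ln\frac{\varpi(\lambda)}{\psi(\lambda)^2}.
\]
The last sum is a relative entropy, hence nonnegative. Using $e^x\ge1+x$ we get $\beta_\mu^2\ge\Sigma$. So $\Lambda:=\min_\mu\beta_\mu^2\ge\cos\theta+1/n$ if $C$ is large.

The eigenvector defines a copy of $W_\mu$ in $V$, the image of $\sum_\lambda v_\lambda\iota_{\lambda\mu}$. For a unit vector $x$, let $\rho_{\mu,x}$ be the orthogonal projection onto the image of this copy under any rotation taking $o$ to $x$. Different $\mu$ give orthogonal subspaces. Put $\rho_x=\sum_\mu\rho_{\mu,x}$ and $\rho'_x=\sum_\mu\beta_\mu\rho_{\mu,x}$, so that $\mathcal B(x\otimes\rho_x)=\rho'_x$.

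The kernels $G=\tr\rho_x\rho_y$ and $G_1=\tr\rho'_x\rho'_y$ are invariant and of finite rank, so they are polynomials in $t=\langle x,y\rangle$. A product of two projections has nonnegative trace, so $G_1\ge\Lambda G\ge0$. Both $G$ and
\[
tG-G_1=\tr\big[(x\otimes\rho_x)^*(1-\mathcal B^*\mathcal B)(y\otimes\rho_y)\big]
\]
are positive definite kernels, and therefore have nonnegative coefficients in the basis $P_r$. Hence
\[
F=tG-G_1+(\Lambda-\cos\theta)G\le(t-\cos\theta)G
\]
is feasible in (\ref{codeLP}). Let $d=\sum_{\mathcal M}\dim W_\mu$, the rank of $\rho_x$. Then $F(1)\le2d$. If $\bar\rho$ is the average of $\rho_x$ over the sphere, then $f_0\ge\frac1n\tr\bar\rho^{\,2}\ge d^2/(n\dim V)$. Thus $M_{LP}\le2n\dim V/d$, and (\ref{count}) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{codeas}]
Since $s'<0$, there are $\ell_\pm=\ell+O(n^{-2/3})$ with $s_n(\ell_\pm)\pm C\frac{\ln n}n=\cos\theta$. They satisfy
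\[
s(\ell_\pm)-s(\ell)=\frac{2\alpha}S(2T_{\odd})^{1/3}n^{-2/3}+O\Big(\frac{\ln n}n\Big).
\]
By Remark~\ref{deriv}, $dR/ds=\ell S/2$. Apply part (a) at $\ell_+$ and part (b) at $\ell_-$.
\end{proof}

\section{Upper and lower bounds on $N_{LP}(n,k)$}\label{secdesign}

\begin{proof}[Proof of Proposition~\ref{design}(a)]
As in \cite{Sam}, passing to $F(t)+F(-t)$ costs at most a factor $2$. So suppose $F$ is even and feasible in (\ref{designLP}), with $F(1)/f_0\ge e^{2aR}$. Normalize so that $\sum|f_r|=1$. Then $\int|F|\,d\sigma=f_0\le e^{-2aR}$, and Lemma~\ref{majorant}, applied to $e^{2aR}F$, gives $f(aw)=O(e^{a(H-2R)})$.

Write $\kappa=1+r/a$ and $\kappa_*=\sqrt{1+8E}$. Let $\mathfrak m$ have mass $f_r$ at $u=-\kappa$, for even $r$. We verify the conditions of Lemma~\ref{edge} with $u_*=-\kappa_*$. For $r\ge1$,
\begin{equation}\label{coefficient}
f_r=\frac1{2\pi i}\int_{\Re z=a}f(z)\,\frac{(2a-z)_r}{(z)_r}\cdot\frac{(2r+2a-1)\,dz}{(z+r)(2a+r-1-z)}.
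\end{equation}
Indeed, terms of $f$ of index above $r$ give no poles to the left of the line, terms of index below $r$ give none to the right, and the term of index $r$ gives $f_r$.

Substitute $z=a(1-\omega(\tau))$. The line becomes the circle $\Re\tau=0$, which we move to $\Re\tau=\eta$. For bounded $\kappa\ge1$, the last factor of (\ref{coefficient}) is a bounded analytic multiple of $d\tau$ near this circle. The middle factor has the two expressions
\[
\frac{\Gamma(a(\kappa+\omega))\,\Gamma(a(1-\omega))}{\Gamma(a(\kappa-\omega))\,\Gamma(a(1+\omega))},\qquad
\frac{\Gamma(a(\omega+\kappa))\,\Gamma(a(\omega-\kappa)+1)}{\Gamma(a(\omega+1))\,\Gamma(a(\omega-1)+1)},
\]
which agree for even $r$. Use the second near $\tau=i\pi$, where $\omega$ has its pole, and the first elsewhere. This also defines the integrand for complex $\kappa$ near $\kappa_*$. By Stirling's formula the integrand is $O(e^{a\Re\Psi})$, where $\Psi$ is locally analytic and
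\[
\Re\Psi=H-2R+\Re\int_1^\kappa\ln\Big(\pm\frac{x+\omega}{x-\omega}\Big)dx .
\]
The minus sign belongs to the second expression, and the logarithms are principal. Near $\tau=0$ and $\tau=i\pi$ we normalize $\Psi$ to vanish at that point. For real $\kappa$, Lemma~\ref{potential}(ii) shows that $\Re\Psi=0$ on $\Re\tau=0$. It also gives
\[
\partial_\tau\Psi=\omega'\ln\frac{\kappa^2-\omega^2}{Q-\omega^2}=(\kappa^2-Q)\int_0^1\frac{\omega'\,dx}{x\kappa^2+(1-x)Q-\omega^2}.
\]
The last integral is analytic near the circle $\Re\tau=0$ and, for real $\kappa$, positive on it. For $\kappa=\kappa_*$ it equals $\frac12$ at both $0$ and $i\pi$.

By Lemma~\ref{fourier}, $Q\ge\kappa_*^2$ on the circle, with equality only at $0$ and $i\pi$. So for $1\le\kappa\le\kappa_*-\delta'$ and small $\eta$, the function $\Re\Psi$ is uniformly negative on $\Re\tau=\eta$. Together with the bound on $f_0$, this gives (ii). For $\kappa$ near $\kappa_*$, the same argument shows that the integral is negligible outside the two arcs where $\Im\tau$ is within $\epsilon$ of $0$ or $\pi$. Let $g$ be $a/2$ times the sum of the integrals over these arcs.

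Lemma~\ref{saddle} applies at both $0$ and $i\pi$, with $-\sqrt Q$ in the role of $\upsilon$, $\beta=T_{\even}/\kappa_*$ and $b_0=\kappa_*$. The two saddle values coincide. Indeed, both vanish at $\kappa_*$, and the values of $\omega$ at the two saddles have product $Q=\kappa^2$, so the $\kappa$-derivatives $\ln(\pm\frac{\kappa+\omega}{\kappa-\omega})$ agree. Hence (iii) holds, with $\varphi'(u_*)=\kappa_*(4T_{\even})^{-1/3}$.

The point $u_0$ of Lemma~\ref{edge} satisfies
\[
\frac{u_0^2-1}4=2E+\frac\alpha2(4T_{\even})^{1/3}a^{-2/3}+O\Big(\frac{\ln n}n\Big)=E_n+O\Big(\frac{\ln n}n\Big).
\]
Also $\frac14((1+k/a)^2-1)=\frac kn(1+\frac kn)+O(1/n)$. So for large $C$ we have $1+k/a<-u_0$, and the masses at $u\le u_0$ are nonpositive. Since $\mathfrak m(\mathbb R)=F(1)\ge0$, condition (i) holds, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{design}(b)]
Apply Lemma~\ref{trial} with $L$ even, so that $\mu\in\Omega$ and $\lambda\in\mathcal M$. Put $V=\bigoplus_{\mathcal M}V_\lambda$ and $W=\bigoplus_\Omega W_\mu$. For adjacent $\mu'=\mu\pm e_j$ in $\Omega$ let $b_{\mu\mu'}=(J_j^0\psi(\mu')/\psi(\mu))^{1/2}$. By the Perron--Frobenius theorem, for each $\lambda$ there are a real number $\beta_\lambda$ and a positive vector $v_\lambda$ on $\Omega$ with
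\begin{equation}\label{perron}
\Big(K(\nu)+\sum_{\mu'}b_{\mu\mu'}^2\Big)v_\lambda(\mu)-2\sum_{\mu'}b_{\mu\mu'}\sqrt{\gamma(\nu,\nu')}\,v_\lambda(\mu')=\beta_\lambda v_\lambda(\mu).
\end{equation}
Multiply by $\psi(\mu)^2/v_\lambda(\mu)$ and sum over $\mu$. Apply the inequality of arithmetic and geometric means to the two orientations of each edge, and then $2\sqrt x-1\ge1+\ln x$:
\[
\beta_\lambda\le\sum\psi^2K-\sum_{\mu,\mu'}J_j^0\psi(\mu)\psi(\mu')\Big(2\sqrt{J_j/J_j^0}-1\Big)\le\sum\psi^2K-\Sigma .
\]
By Lemma~\ref{trial}, $\Lambda:=2\max_\lambda\beta_\lambda$ is at most $O(n^2)$, and is at most $k(k+n)$ if $C$ is large.

Let $A:W\to V$ equal $\sum_\lambda v_\lambda(\mu)\iota_{\lambda\mu}$ on $W_\mu$. Let $\rho_o=AA^*$, and let $\rho_x$ be its conjugate by any rotation taking $o$ to $x$. Scale each $v_\lambda$ so that the diagonal block of $\rho_o$ on $V_\lambda$ has trace $\dim V_\lambda$. By Schur's lemma, the average of $\rho_x$ over the sphere is then the identity.

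With $K=-\sum Y_r^2$, the spherical Laplacian of $\rho_x$ at $o$ is
\[
\Delta\rho_o=\sum_r[Y_r,[Y_r,\rho_o]]=2\sum_rY_r\rho_oY_r^*-K\rho_o-\rho_oK .
\]
Define operators $Z_r=\sum b_{\mu\mu'}C_{\mu\mu'}(o_r\otimes\cdot)$ on $W$. Expanding $\sum_r(Y_rA-AZ_r)(Y_rA-AZ_r)^*\succeq0$ gives
\[
\Delta\rho_o\succeq-(A_1A^*+AA_1^*),\qquad A_1=KA+A\sum_rZ_rZ_r^*-2\sum_rY_rAZ_r^* .
\]
Each term of $A_1$ is $SO(n-1)$-equivariant. By Schur's lemma and Theorem~\ref{GT}(b), the coefficient of $\iota_{\lambda\mu}$ in $A_1$ is the left side of (\ref{perron}). So $A_1=\beta A$, where $\beta$ acts on $V_\lambda$ as $\beta_\lambda$. Since $\beta$ commutes with rotations, $\Delta\rho_x+\beta\rho_x+\rho_x\beta\succeq0$ for all $x$.

Let $\rho_x^{\lambda\lambda'}$ be the blocks of $\rho_x$, and put $G_{\lambda\lambda'}=\tr\rho_x^{\lambda\lambda'}(\rho_y^{\lambda\lambda'})^*$. These are positive definite polynomials in $\langle x,y\rangle$, with sum $G=\tr\rho_x\rho_y\ge0$. Define
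\[
F=\sum_{\lambda,\lambda'}(\Delta+\beta_\lambda+\beta_{\lambda'}+1)\,G_{\lambda\lambda'}
=G+\tr\big[(\Delta\rho_x+\beta\rho_x+\rho_x\beta)\rho_y\big]\ge G .
\]
Since $\Delta P_r=-r(r+n-2)P_r$, the coefficient $f_r$ is at most $\Lambda+1-r(r+n-2)$ times the $r$-th coefficient of $G$. For $r>k$ this is nonpositive, so $F$ is feasible in (\ref{designLP}).

The constant coefficient of $G$ is $\dim V$, so $f_0\le(\Lambda+1)\dim V$. The operator $\rho_o$ has trace $\dim V$ and rank at most $\dim W$, so $F(1)\ge\tr\rho_o^2\ge(\dim V)^2/\dim W$. Thus $N_{LP}\ge\dim V/((\Lambda+1)\dim W)$, and (\ref{count}) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{designas}]
Choose $\ell_\pm=\ell+O(n^{-2/3})$ with $E_n(\ell_\pm)\pm C\frac{\ln n}n=2E(\ell)$. Then
\[
2E(\ell_\pm)-2E(\ell)=-\alpha(2T_{\even})^{1/3}n^{-2/3}+O\Big(\frac{\ln n}n\Big).
\]
By Remark~\ref{deriv}, $dR/d(2E)=\ell$. Apply part (a) at $\ell_-$ and part (b) at $\ell_+$.
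\end{proof}

\end{document}
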